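\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\ML}{\mathsf{ML}}
\newcommand{\muML}{\mu\mathsf{ML}}
\newcommand{\Act}{\mathsf{Act}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Pf}{\mathcal{P}}
\newcommand{\Qf}{\mathcal{Q}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\code}{\mathrm{code}}
\newcommand{\mdl}{\heartsuit}

\begin{document}

\title{A Gap Theorem for Modal Unfoldings\\ of Fixpoint Formulae}
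\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every $n$, a formula $\varphi$ of the modal $\mu$-calculus has a strongest
modal consequence of modal depth $n$. We study the least size $u_\varphi(n)$ of
this consequence, measured as the size of a syntax tree. Our main result is an
effective gap theorem. On each residue class modulo a computable period, either
$u_\varphi(n)=2^{\Theta(n)}$, or $u_\varphi(n)\le 2^{O(n^{1-\varepsilon})}$ for a
computable $\varepsilon>0$ depending on $\varphi$, and one can decide which case
holds. The second case cannot be improved to a polynomial bound, or even to a
fixed $\varepsilon$: for every rational $\alpha\in(0,1)$ there is a formula with
$u_\varphi(n)=2^{n^{\alpha+o(1)}}$. Both results also hold, with no period needed,
for the size of modal formulae equivalent to $\varphi$ over trees of height at
most $n$. The simplest instance of our method confirms the conjecture of Jung and
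Ko{\l}odziejski that the $\mu$-calculus is doubly exponentially more succinct
than modal logic already over a single action.
\end{abstract}

\section{Introduction}

A formula $\varphi$ of the modal $\mu$-calculus $\muML$ is usually not equivalent
to any formula of modal logic $\ML$, but it can be unfolded into one up to any
given depth $n$. There are two natural ways to measure the price of doing so:
\begin{itemize}
\item $u_\varphi(n)$ is the least size of an \emph{$n$-uniform consequence} of
$\varphi$, that is, of a strongest consequence of $\varphi$ among the modal
formulae of modal depth at most $n$;
\item $d_\varphi(n)$ is the least size of a modal formula equivalent to $\varphi$
over trees of height at most $n$.
\end{itemize}
Uniform consequences were introduced by Jung and Ko{\l}odziejski~\cite{JK24} in
order to compute \emph{modal separators}: modal formulae $\psi$ with
$\varphi\models\psi\models\neg\varphi'$. If $\varphi$ and $\varphi'$ have a
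separator of modal depth at most $n$, then an $n$-uniform consequence of $\varphi$
is one. If $\varphi'$ is the negation of that consequence, there is no other up
to equivalence. So $u_\varphi(n)$ is exactly the worst-case size of a depth-$n$
explanation of an inconsistency with $\varphi$.

Both functions are at most exponential in $n$. The modal depth that a separator
needs is at most exponential in the input, and together the two exponentials give
the doubly exponential separators of~\cite{JK24}. These are optimal in the worst
case. This leaves open \emph{which} fixpoint formulae have exponential
unfoldings, and how the remaining ones behave.

\begin{example}\label{ex:intro}
Consider two properties of finite trees over a single action:
\begin{itemize}
\item[$R$:] ``Some point satisfies $b$.''
\item[$R'$:] ``On some maximal path, an even number of points satisfy $b$.''
\end{itemize}
The first unfolds to $b\vee\Diamond(b\vee\Diamond(b\vee\cdots))$, which has linear
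size. The obvious unfolding of the second doubles in size at every level. Over
words the doubling can be avoided by divide and conquer. Whether it can be avoided
over trees is the difficulty behind a conjecture in~\cite[Section~4.2]{JK24}.
\end{example}

We determine for every fixpoint formula whether the exponential blow-up is
necessary. Throughout, size is the size of the syntax tree, and constants in
asymptotic notation may depend on $\varphi$.

\begin{theorem}\label{thm:gap}
Given $\varphi\in\muML$, one can compute a number $p\ge1$, a set $H$ of residues
modulo $p$, and a rational $\varepsilon>0$ such that:
\begin{enumerate}[label=(\roman*)]
\item $u_\varphi(n)=2^{\Theta(n)}$ for $n$ with residue in $H$;
\item $u_\varphi(n)\le2^{O(n^{1-\varepsilon})}$ for all other $n$.
\end{enumerate}
The same statement holds for $d_\varphi$, with $p=1$.
\end{theorem}

Thus a growth rate such as $2^{n/\log n}$ is impossible, and every exponential
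lower bound on $u_\varphi$ or $d_\varphi$ can be established by an algorithm, up to
the base of the exponential. One might expect that (ii) conceals a polynomial
bound. Our second result shows that it does not, and that $\varepsilon$ must
depend on $\varphi$.

\begin{theorem}\label{thm:rational}
For every rational $\alpha\in(0,1)$ there is a formula $\varphi\in\muML$ over a
single action such that both $u_\varphi(n)$ and $d_\varphi(n)$ lie between
$2^{\Omega(n^\alpha)}$ and $2^{O(n^\alpha\log n)}$.
\end{theorem}

All our lower bounds use one method. Given a modal formula, we build trees of
different types from the leaves upwards and count the subformulae at the current
depth that still tell them apart. As we move up, two such subformulae may merge
into one, which lowers the count. A subformula that merges with no other passes a
single bit along a branch of the syntax tree, and we try to choose the next layers
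of the trees so that this bit is lost. Whether this is always possible is a finite
question. If it is, the count decays exponentially, so the formula was large. The
converse is the heart of Theorem~\ref{thm:gap}: from bits that cannot be destroyed
we assemble a subexponential formula, by running them at several length scales at
once.

Section~\ref{sec:found} introduces the method and applies it to $R'$.
Sections~\ref{sec:gap} and~\ref{sec:inter} prove the two theorems. Two routine
lemmas are proved in the appendix.

\paragraph{Related Work.}
Otto~\cite{Otto} showed that modal definability of fixpoint formulae is decidable,
and Lehtinen and Quickert~\cite{LQ} gave a constructive proof. Separability and
the worst-case size of separators are studied in~\cite{JK24} and in its
extension~\cite{JK25}. The doubly exponential lower bounds there, based
on~\cite{French}, use two actions, and both papers leave the case of one action
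open.

Lower bounds on the size of modal formulae are commonly proved with formula size
games~\cite{AI,French,HV}. The closest results are due to Berkholz, Kuske and
Schwarz~\cite{BKS}, who show that eliminating bi-implication costs an exponential
over a single action, and to Pfau~\cite{Pfau}, who extends this to further frame
classes and to the number of modal operators. Nested bi-implications are close
relatives of $R'$, and we regard our bound for $R'$ as a warm-up. These works treat
particular sequences of formulae. We are not aware of an earlier classification
that covers all of $\muML$, or of a fixpoint formula known to have intermediate
growth. Rates of the form $2^{n^\alpha}$ are familiar from Boolean formulae of
bounded alternation depth~\cite{Rossman}, whereas here alternation is unrestricted.

Two ingredients have classical ancestors. Shrinking a formula by a constant factor
per step is in the spirit of Subbotovskaya's restriction method~\cite{Sub}.
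Recording partial knowledge as a family of sets of types comes from the theory of
pointlike sets and separation of regular languages~\cite{Henckell,PZ}.

\section{Preliminaries}

\paragraph{Syntax.}
A signature consists of a finite nonempty set $\Act$ of actions and a finite set of
propositions. Sets of propositions are \emph{colors}, and $\Sigma$ is the set of
colors. Formulae of $\ML$ are built from $\top$, $\bot$ and literals with
$\wedge$, $\vee$ and the \emph{modalities} $\langle a\rangle$ and $[a]$, for
$a\in\Act$. With a single action we write $\Diamond$ and $\Box$, and
$\nabla\Phi$ abbreviates
$\bigwedge_{\theta\in\Phi}\Diamond\theta\wedge\Box\bigvee\Phi$. Colors are used as
formulae in the obvious way. The logic $\muML$ adds least and greatest fixpoints.

\paragraph{Semantics.}
Models are pointed Kripke structures. We write $\TT_n$ for the set of finite tree
models of height at most $n$, where a single point has height $0$. We identify a
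child with the subtree rooted in it. For a color $c$ and a finite set $K$ of pairs
$(a,\M)$, the tree $c\langle K\rangle$ has root color $c$ and one $a$-child $\M$
for each $(a,\M)\in K$. With a single action we just list the children.

Every model is $n$-bisimilar to a tree in $\TT_n$. There are finitely many
$n$-bisimilarity classes, each definable at modal depth $n$. Hence a formula of
modal depth at most $n$ is an $n$-uniform consequence of $\varphi$ iff it holds in
exactly the models that are $n$-bisimilar to a model of $\varphi$.

A \emph{$d$-context} is a finite tree of height at most $d$ whose points at depth
$d$, called \emph{holes}, have no color. Holes can be filled with trees.

\paragraph{Size of formulae.}
The size $|\psi|$ is the number of nodes of the syntax tree of $\psi$, a literal
being one node. Negating a formula by dualization preserves its size. We often use
the following without mention. Suppose the fibers of a map $\lambda$ from $\TT_j$
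to a fixed finite set are definable in size $z$. Then any condition on the root
color and on the set $\{(a,\lambda(\N))\mid\N\text{ is an $a$-child}\}$ is
definable over $\TT_{j+1}$ in size $O(z)$.

\paragraph{Automata.}
We need the automata of Janin and Walukiewicz in the following form.

\begin{theorem}[\cite{JW95}]\label{thm:aut}
From $\varphi\in\muML$ one can compute an automaton with a finite set $Q$ of
states, a state $q_I$, and sets $\Delta(q,c)$ of subsets of $\Act\times Q$, for
which the classes $L_q$ of finite and infinite trees accepted from $q$ have the
following properties. The class $L_{q_I}$ consists of the tree models of
$\varphi$. Emptiness of $L_q$ is decidable. A tree with root color $c$ is in $L_q$
iff there is $S\in\Delta(q,c)$ such that for every $(a,q')\in S$ some $a$-child is
in $L_{q'}$, and every $a$-child is in $L_{q'}$ for some $(a,q')\in S$.
\end{theorem}

\section{Foundations of Unfolding}\label{sec:found}

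We first bring the two size functions into a common form.

\begin{definition}
An \emph{evaluator} $\E=(T,\iota,\delta,F)$ consists of a finite set $T$ of
\emph{types}, maps $\iota:\Sigma\to T$ and
$\delta:\Sigma\times2^{\Act\times T}\to T$, and a set $F\subseteq T$. It defines
maps $\tp_j:\TT_j\to T$. For a tree $\M$ with root color $c$,
\[
\tp_0(\M)=\iota(c),\qquad
\tp_{j+1}(\M)=\delta\bigl(c,\{(a,\tp_j(\N))\mid \N\text{ is an $a$-child}\}\bigr).
\]
Let $s_\E(n)$ be the least size of a modal formula that defines $\tp_n^{-1}(F)$
over $\TT_n$.
\end{definition}

By induction, the fibers of $\tp_n$ are definable in size $2^{O(n)}$, and so
$s_\E(n)\le2^{O(n)}$. The next lemma restates the construction of uniform
consequences in~\cite{JK24}. Its proof is in Appendix~\ref{app:eval}.

\begin{lemma}\label{lem:eval}
From $\varphi\in\muML$ one can compute evaluators $\E$ and $\E'$ with
$u_\varphi=s_\E$ and $d_\varphi=s_{\E'}$.
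\end{lemma}

Next we cut a modal formula $\psi$ into layers. Its only \emph{$0$-occurrence} is
$\psi$ itself. Its \emph{$(d+1)$-occurrences} are the arguments of those modalities
in its syntax tree that lie in the scope of exactly $d$ other modalities. There are
at most $|\psi|$ many $d$-occurrences. Each is a positive Boolean combination of
constants, literals and formulae $\mdl\theta$, one for each $(d+1)$-occurrence
$\theta$ inside it, where $\mdl$ is the modality in front of $\theta$. Induction
on $d$ gives:
\begin{quote}
\emph{Locality.} If two fillings of a $d$-context agree, hole by hole, on all
$d$-occurrences of $\psi$, then the resulting trees agree on $\psi$.
\end{quote}

For a finite multiset $\Psi$ of modal formulae, let $\Psi^d$ be the multiset of all
$d$-occurrences of its members. A formula \emph{distinguishes} a pair of trees
$A=(A_0,A_1)$ if it holds in exactly one of them. We write $\#(\Psi,A)$ for the
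number of members of $\Psi$ that distinguish $A$. By locality, for a single action
and any color $c$,
\begin{equation}\label{eq:pad}
\#\bigl(\Psi,(c\langle A_0\rangle,c\langle A_1\rangle)\bigr)\le\#(\Psi^1,A).
\end{equation}
The following lemma is the simplest way of making the count drop.

\begin{lemma}\label{lem:parity}
Assume a single action. Let $A$ be a pair of trees and let $c,f_0,f_1$ be colors.
For nonempty $J\subseteq\{0,1\}$ define the pair $A^J$ by
\[
A^J_x=c\bigl\langle f_y\langle A_{x\oplus y}\rangle\bigm| y\in J\bigr\rangle
\qquad(x=0,1).
\]
For every $\Psi$ there is a $J$ with $\#(\Psi,A^J)\le\frac23\,\#(\Psi^2,A)$.
\end{lemma}

\begin{proof}
Let $\psi\in\Psi$, and let $k$ be the number of its $2$-occurrences that
distinguish $A$. We show that $\psi$ distinguishes at most $2k$ of the three pairs
$A^J$. The lemma then follows by averaging. For $k=0$ use locality, and for
$k\ge2$ there is nothing to prove.

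Let $k=1$, and let $\theta$ be the $1$-occurrence that contains the distinguishing
$2$-occurrence $\eta$. All other $1$-occurrences agree on $f_y\langle A_0\rangle$
and $f_y\langle A_1\rangle$. So $\psi$ can distinguish $A^J$ only if $\mdl\theta$
does. Suppose this happens for both $J=\{0\}$ and $J=\{1\}$. Then $\theta$
distinguishes $f_y\langle A_0\rangle$ from $f_y\langle A_1\rangle$ for both $y$.
Since $\theta$ is monotone in $\eta$, and its other $2$-occurrences agree on $A$,
we get $f_y\langle A_z\rangle\models\theta$ iff $A_z\models\eta$, for all $y,z$.
Hence both trees of $A^{\{0,1\}}$ have a child that satisfies $\theta$ and a child
that does not. They therefore agree on $\mdl\theta$.
\end{proof}

This already settles the conjecture of~\cite[Section~4.2]{JK24}, with the
properties $P_n$ proposed there. Colors encode a counter with values
$0,\dots,2^n$ and one further proposition $b$. The property $P_n$ is the
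conjunction of $R'$ with the requirement that the counter is $0$ at the root,
grows by one along every edge, and admits no successors at value $2^n$. It is
modally definable, and it has a $\muML$-definition of size polynomial in $n$.

\begin{proposition}
For $n\ge1$, every modal formula that defines $P_n$ has size at least
$(3/2)^{2^{n-1}}$.
\end{proposition}

\begin{proof}
Let $\psi$ define $P_n$. For $d=2^n,2^n-2,\dots,0$ we build a pair $A$ with counter
value $d$ at the roots, such that the number of $b$-points on every maximal path
of $A_x$ has parity $x$. We start with two leaves. To pass from $d+2$ to $d$, apply
Lemma~\ref{lem:parity} to $\{\psi\}^d$, using the appropriate counter values and
making $b$ true in $f_1$ only. The last pair is distinguished by $\psi$, so
$1\le(2/3)^{2^{n-1}}|\psi|$.
\end{proof}

\section{The Gap Theorem}\label{sec:gap}

Fix an evaluator $\E=(T,\iota,\delta,F)$. All constants in this section depend only
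on $\E$. We begin with a finite description of what one branch of a syntax tree can
do.

A \emph{profile} is a nonempty set $X\subseteq T\times\{0,1\}$. It is meant to list
the types of a set of trees together with the truth values of one formula on them.
A \emph{gate} is one of the three monotone maps $\{0,1\}\to\{0,1\}$. Let $Z$ be a
set of pairs $(a,X)$ of an action and a profile. A \emph{selection} from $Z$ is a
set
\[
S=\bigcup_{(a,X)\in Z}\{a\}\times Y_{a,X},\qquad
\text{where }\emptyset\neq Y_{a,X}\subseteq X .
\]
Let $\bar S\subseteq\Act\times T$ be $S$ with the bits erased. Define the bit
$\langle a\rangle S$ to be $1$ iff $S$ contains some $(a,t,1)$, and the bit $[a]S$
to be $1$ iff $S$ contains no $(a,t,0)$. For a modality $\mdl$, a gate $g$ and a
color $c$ we obtain the profile
\[
\post(\mdl,g,c,Z)=\bigl\{\bigl(\delta(c,\bar S),\,g(\mdl S)\bigr)\bigm|
S\text{ is a selection from }Z\bigr\}.
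\]
For sets $W,W'$ of profiles, write $W\leadsto W'$ if there are a modality $\mdl$
and gates $g_{c,Z}$ such that
\[
W'=\{\post(\mdl,g_{c,Z},c,Z)\mid c\in\Sigma,\ Z\subseteq\Act\times W\}.
\]

A $d$-context whose holes are filled with types has a \emph{value} in $T$, computed
bottom-up by $\delta$. For $R\subseteq T\times T$, let $\Gamma(R)$ be the set of
pairs of values of a $1$-context under two fillings that are related by $R$ hole by
hole. Then $\Gamma^d(R)$ is the analogous set for $d$-contexts. The relation
$\leadsto$ and the map $\Gamma$ are computable and act on finite sets, so we can
compute $p\ge1$ with
\[
{\leadsto^p}={\leadsto^{2p}}\qquad\text{and}\qquad\Gamma^p=\Gamma^{2p}.
\]
Let $T_j=\tp_j(\TT_j)$. Since $\Gamma$ maps the identity relation on $T_j$ to the
identity relation on $T_{j+1}$, we have $T_{j+p}=T_j$ for $j\ge p$.

Now fix a residue class, represented by $r$ with $p\le r<2p$. We call
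$r,r+p,r+2p,\dots$ \emph{checkpoints} and put $T_*=T_r$. For $s,t\in T_*$, write
$s\sim t$ if, in every $p$-context filled with types from $T_*$, changing the
content of one hole from $s$ to $t$ does not affect whether the value is in $F$.
The following is proved in Appendix~\ref{app:sim}.

\begin{lemma}\label{lem:sim}
The relation $\sim$ is a computable equivalence on $T_*$. Let $\ell$ be a positive
multiple of $p$. If two fillings of an $\ell$-context are $\sim$-equivalent hole by
hole, then their values are $\sim$-equivalent, and both or neither are in $F$.
\end{lemma}

A \emph{family} is a set of nonempty subsets of $T_*$. It is \emph{conclusive} if
each member lies within one $\sim$-class. A \emph{marking} of a family $\Pf$ is a
set of profiles obtained by choosing a function $m_P:P\to\{0,1\}$ for each
$P\in\Pf$ and taking the graphs of these functions. For a profile $X$ and a bit
$y$, let $X^y=\{t\mid(t,y)\in X\}$.

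\begin{definition}\label{def:arrow}
For families $\Pf$ and $\Qf$, write $\Pf\to\Qf$ if there are a marking $W$ of $\Pf$
and a set $W'$ with $W\leadsto^pW'$ such that
\[
\Qf=\{X^y\mid X\in W',\ y\in\{0,1\},\ X^y\neq\emptyset\}.
\]
\end{definition}

Intuitively, $\Pf\to\Qf$ says that if we know a member of $\Pf$ containing the type
at one checkpoint, then one more bit, carried along one branch of the formula,
yields a member of $\Qf$ at a later checkpoint. Reachability in this finite graph
decides the growth of $s_\E$.

\begin{theorem}\label{thm:criterion}
Let $n$ range over the checkpoints.
\begin{enumerate}[label=(\alph*)]
\item If $\{T_*\}\to^k\Pf$ for some conclusive $\Pf$, then
$s_\E(n)\le2^{O(n^{k/(k+1)})}$.
\item If no conclusive family is reachable from $\{T_*\}$, then
$s_\E(n)\ge2^{\Omega(n)}$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:gap} follows by applying Lemma~\ref{lem:eval} and testing the
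criterion for each of the $p$ residues. For $d_\varphi$ no period is needed because
this function is nondecreasing: an exponential lower bound on one residue class
extends to all large $n$. We now prove (a) and (b).

\subsection{Construction}

Let $j$ be a checkpoint. A \emph{$\Pf$-estimate} at $j$ is a map
$\lambda:\TT_j\to\Pf$ such that each $\lambda(\M)$ contains a type that is
$\sim$-equivalent to $\tp_j(\M)$. Let $\cost(\Pf,j)$ be the least $z$ such that
some $\Pf$-estimate at $j$ has all fibers definable in size at most $z$, and
$\infty$ if there is no estimate. Let $x(j)$ be the cost of the family of
$\sim$-classes, that is, the cost of determining the class exactly.

The point of the next lemma is that the coefficient of $x(j)$ does not depend
on~$\ell$.

\begin{lemma}\label{lem:step}
There is a constant $C$ such that, whenever $\Pf\to\Qf$, $j$ is a checkpoint and
$\ell$ is a positive multiple of $p$,
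\[
\cost(\Qf,j+\ell)\le C\cdot x(j)+C^{\ell}\cdot\cost(\Pf,j).
\]
\end{lemma}

We first derive Theorem~\ref{thm:criterion}(a). Let
$\{T_*\}=\Pf_0\to\dots\to\Pf_k$ with $\Pf_k$ conclusive. A $\Pf_k$-estimate
determines the $\sim$-class. So, after enlarging $C\ge2$, we have for all
checkpoints $j$
\[
\cost(\Pf_0,j)=1,\qquad x(j)\le C\cdot\cost(\Pf_k,j),\qquad x(j)\le C^{j+1}.
\]
By Lemma~\ref{lem:sim}, membership of $\tp_n(\M)$ in $F$ is determined by the top
$p$ levels of $\M$ and the classes at depth $p$. Hence $s_\E(n)=O(x(n-p))$, and it
suffices to bound $x$. For $k=0$ it is bounded by $C$, so let $k\ge1$.

For an integer $m\ge2$ put
\[
\ell_i=p\,m^{k+1-i},\qquad \sigma_i=\ell_i+\dots+\ell_k\quad(1\le i\le k),
\qquad\sigma_{k+1}=0 .
\]
Apply Lemma~\ref{lem:step} to $\Pf_{i-1}\to\Pf_i$ with length $\ell_i$, for
$i=k,\dots,1$ in turn. For checkpoints $j\ge r+\sigma_1$ this gives
\begin{equation}\label{eq:rec}
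x(j)\le\sum_{i=1}^kC^{2+\sigma_{i+1}}\,x(j-\sigma_i)\;+\;C^{1+\sigma_1}.
\end{equation}
Put $D=(k+1)C^2$ and $K_m=(k+1)C^{r+\sigma_1+1}$. We claim that
$x(j)\le K_mD^{j/m}$ for all checkpoints $j$. For $j<r+\sigma_1$ this follows from
$x(j)\le C^{j+1}$. For larger $j$, note that $\sigma_i/m=\sigma_{i+1}+p$, and
therefore
\[
D^{\sigma_i/m}\ge(k+1)\,C^{2+\sigma_{i+1}}.
\]
By induction, each of the $k+1$ summands in~\eqref{eq:rec} is then at most
$K_mD^{j/m}/(k+1)$, which proves the claim. Thus $\log x(j)=O(m^k+j/m)$, with a
constant independent of $m$ and $j$. Taking $m=\lceil n^{1/(k+1)}\rceil$
proves~(a).

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Since ${\leadsto^\ell}={\leadsto^p}$, there is a sequence
$W_0\leadsto\dots\leadsto W_\ell$ in which $W_0$ is a marking of $\Pf$ by functions
$m_P$, and $W_\ell$ yields $\Qf$ as in Definition~\ref{def:arrow}. Let $\mdl_i$ and
$g^i_{c,Z}$ witness $W_i\leadsto W_{i+1}$. Let $\lambda$ be a $\Pf$-estimate at $j$
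of least cost $z$.

We assign to each $\M\in\TT_{j+i}$ a profile $\pi_i(\M)\in W_i$, a type $t_i(\M)$
and a bit $y_i(\M)$. For $i=0$, let $P=\lambda(\M)$. Then $\pi_0(\M)$ is the graph
of $m_P$, the type $t_0(\M)$ is the first element of $P$ equivalent to $\tp_j(\M)$
in some fixed order, and $y_0(\M)=m_P(t_0(\M))$. For $\M\in\TT_{j+i+1}$ with root
color $c$, put
\begin{align*}
Z&=\{(a,\pi_i(\N))\mid\N\text{ is an $a$-child}\},\\
S&=\{(a,t_i(\N),y_i(\N))\mid\N\text{ is an $a$-child}\},
\end{align*}
and, with $g=g^i_{c,Z}$,
\[
\pi_{i+1}(\M)=\post(\mdl_i,g,c,Z),\quad
t_{i+1}(\M)=\delta(c,\bar S),\quad
y_{i+1}(\M)=g(\mdl_iS).
\]
We have $(t_i(\M),y_i(\M))\in\pi_i(\M)$ by induction, because the induction
hypothesis makes $S$ a selection from $Z$. Lemma~\ref{lem:sim} gives
$t_\ell(\M)\sim\tp_{j+\ell}(\M)$. Hence
$\M\mapsto\pi_\ell(\M)^{y_\ell(\M)}$ is a $\Qf$-estimate at $j+\ell$.

It remains to bound its cost. The maps $\pi_i$ are computed from $\lambda$ and the
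colors alone, so their fibers are definable in size $C_0^iz$ for a constant $C_0$.
The bit $y_0$ depends only on $\lambda(\M)$ and the class of $\tp_j(\M)$. It is
thus defined by a formula $\theta_0$ of size $O(x(j)+z)$. The bit $y_{i+1}$ is
defined by
\[
\theta_{i+1}=\beta_i\vee(\gamma_i\wedge\mdl_i\theta_i),
\]
where $\beta_i$ says that $g^i_{c,Z}$ is constantly $1$, and $\gamma_i$ says that it
is the identity. These are conditions on $c$ and $Z$, of size $O(C_0^iz)$. As
$\theta_i$ is used only once, $|\theta_\ell|\le O(x(j))+2^{O(\ell)}z$. Each fiber of
the new estimate is a Boolean combination of bounded size of $\theta_\ell$ and the
fibers of~$\pi_\ell$.
\end{proof}

\subsection{Lower bounds}

We prove Theorem~\ref{thm:criterion}(b). Let $n\ge r+p$ be a checkpoint, and let
$\psi$ define $\tp_n^{-1}(F)$ over $\TT_n$. We say that the $(n-j)$-occurrences of
$\psi$ are at \emph{level}~$j$.

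A \emph{bundle} is a nonempty finite set of trees. A \emph{sample} for a family
$\Pf$ at a checkpoint $j$ consists of a bundle $B_P\subseteq\TT_j$ for each
$P\in\Pf$, such that $\tp_j$ maps $B_P$ bijectively onto $P$. An occurrence at
level $j$ is \emph{active} if its truth value is not constant on some $B_P$. The
\emph{weight} of the sample is the number of active occurrences.

\begin{lemma}\label{lem:shrink}
There is a constant $N\ge2$, independent of $n$ and $\psi$, with the following
property. Given a sample of weight $w$ for $\Pf$ at a checkpoint $j\le n-p$, there
are $\Qf$ with $\Pf\to\Qf$ and a sample for $\Qf$ at $j+p$ of weight at most
$(1-1/N)\,w$.
\end{lemma}

To obtain (b), start with any sample for $\{T_*\}$ at $r$. Its weight is at most
$|\psi|$. Applying the lemma $m=(n-p-r)/p$ times gives a sample at $n-p$ of weight
at most $(1-1/N)^m|\psi|$. Its family is reachable from $\{T_*\}$ and hence not
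conclusive. So some bundle contains trees $\M,\M'$ of inequivalent types. Take a
$p$-context witnessing the inequivalence, and fill its other holes with trees from
$\TT_{n-p}$ of the required types. The truth of $\psi$ then depends on whether the
remaining hole holds $\M$ or $\M'$. By locality, some $p$-occurrence distinguishes
$\M$ from $\M'$. The weight is therefore at least $1$, and
$|\psi|\ge(1-1/N)^{-m}$.

\begin{proof}[Proof of Lemma~\ref{lem:shrink}]
For a color $c$ and a finite set $\mathfrak B$ of pairs $(a,B)$ of an action and a
bundle, let $c[\mathfrak B]$ be the bundle of all trees
\[
c\Bigl\langle\,\bigcup_{(a,B)\in\mathfrak B}\{a\}\times Y_{a,B}\Bigr\rangle,
\qquad\text{where }\emptyset\ne Y_{a,B}\subseteq B .
\]
The following is immediate from this definition.
\begin{itemize}
\item[$(*)$] If $\theta$ is constant on each bundle in $\mathfrak B$, then
$\mdl\theta$ is constant on $c[\mathfrak B]$ for every modality $\mdl$.
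\end{itemize}

The \emph{derived bundles of order $0$} are the bundles $B_P$ of the given sample.
Those of order $i+1$ are all $c[\mathfrak B]$ formed from derived bundles of order
$i$. A \emph{successor} is a sample at $j+p$, for some $\Qf$ with $\Pf\to\Qf$, each
of whose bundles is contained in a derived bundle of order $p$.

The given sample has at most $|T|2^{|T|}$ trees. A tree in a bundle of order $i+1$
is determined by a color and a set of pairs of an action and a tree in a bundle of
order $i$. So the number of trees in bundles of order $p$ is bounded in terms of
$\E$, and the number of successors is at most a constant $N\ge2$.

\medskip\noindent\emph{Claim.} Let $\eta$ be an occurrence at level $j+p$ that
contains exactly one active occurrence of level $j$. Then $\eta$ is inactive in
some successor.

\medskip
Let $\theta_0$ be that active occurrence, and let $\theta_i$ be the occurrence at
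level $j+i$ containing it, so that $\theta_p=\eta$. Let $\mdl_i$ be the modality in
front of $\theta_i$, for $i<p$. By $(*)$ and induction, every occurrence at level
$j+i$ inside $\eta$, other than $\theta_i$, is constant on each derived bundle of
order $i$. Consequently, on each derived bundle of order $i+1$, the truth value of
$\theta_{i+1}$ is obtained from that of $\mdl_i\theta_i$ by a gate that depends only
on the bundle.

Define the profile of a derived bundle $B$ of order $i$ as the set of all
$(\tp_{j+i}(\M),y)$, where $\M\in B$ and $y$ is the truth value of $\theta_i$ in
$\M$. We construct $W_0\leadsto\dots\leadsto W_p$ together with a derived bundle
$B^i_X$ of order $i$ and profile $X$, for each $X\in W_i$.

Let $W_0$ consist of the profiles of the $B_P$. This is a marking of $\Pf$. Given
$W_i$, a color $c$ and $Z\subseteq\Act\times W_i$, consider
\[
B=c\bigl[\{(a,B^i_X)\mid(a,X)\in Z\}\bigr],
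\]
and let $g_{c,Z}$ be its gate. The nonempty subsets of $B^i_X$ realize exactly the
nonempty subsets of $X$. So the profile of $B$ is $\post(\mdl_i,g_{c,Z},c,Z)$. Let
$W_{i+1}$ be the set of these profiles, and keep one bundle for each. Then
$W_i\leadsto W_{i+1}$.

Let $\Qf$ be obtained from $W_p$ as in Definition~\ref{def:arrow}. For each member
of $\Qf$, fix one way of writing it as $X^y$. For each type in it, pick a tree of
that type from $B^p_X$ in which $\eta$ has truth value $y$. This is a successor in
which $\eta$ is inactive, and the claim is proved.

\medskip
Running the same construction with all bits and all gates equal to $0$ shows that
at least one successor exists. Now let $w_1$ and $w_2$ count the occurrences at
level $j+p$ that contain exactly one and at least two active occurrences,
respectively. Then $w_1+2w_2\le w$. By $(*)$, all remaining occurrences at level
$j+p$ are inactive in every successor. By the claim and the pigeonhole principle,
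some successor has weight at most
\[
(1-1/N)\,w_1+w_2\le(1-1/N)\,w.\qedhere
\]
\end{proof}

\section{Intermediate Growth}\label{sec:inter}

We turn to Theorem~\ref{thm:rational} and assume a single action from now on. Our
formulae will say that a tree is a correct computation of a finite rule system.

A \emph{system} $\Sy$ has a finite set of \emph{values}, partitioned into
\emph{sorts}, and a finite set of \emph{symbols}, each with a sort. It has
\emph{rules} $f(U)=v$, where $f$ is a symbol, $U$ is a nonempty set of values, and
$v$ is a value of the sort of $f$. There is at most one rule for each $f$ and $U$.
A symbol $f$ \emph{copies} a sort $\{v_0,v_1\}$ to a sort $\{v'_0,v'_1\}$ if its
rules are exactly $f(\{v_y\})=v'_y$ for $y=0,1$. Every system has two distinct
sorts $I=\{i_0,i_1\}$ and $O=\{o_0,o_1\}$, its \emph{input} and \emph{output}. We
require a symbol copying $O$ to $O$ and a symbol copying $I$ to $I$, and the latter
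must be the only symbol of sort $I$.

Symbols and values are encoded as distinct colors, in a signature that may have
further colors. A \emph{computation} is a finite tree whose leaves are colored by
values and whose inner points are colored by symbols, such that every point gets a
value bottom-up. Here an $f$-point whose children have the set of values $U$ gets
the value $f(U)$, which must be defined. The sort of a point can be read from its
color. The value of a computation is that of its root.

We attach two measures to a system, one for each direction of the bound.

A \emph{$j$-computation} is a computation of height at most $j$ in which all leaves
at depth less than $j$ have sort $I$. Let $e_\Sy(n)$ be the least number such that,
for all $j\le n$ and all values $v$, some formula of size at most $e_\Sy(n)$ defines
``the value is $v$'' over $j$-computations. Note that a point of sort $I$ has the
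same value as each leaf below it, so its value can be determined in size $O(j+1)$.

An \emph{$h$-term} is a computation $\tau$ all of whose leaves are at depth $h$ and
of sort $I$. For a pair $A$ of trees, $\tau[A]$ results from replacing each leaf
$i_y$ by $A_y$. We call $\Sy$ \emph{$(h,q)$-hiding} if, for every finite multiset
$\Psi$ of modal formulae and every pair $A$ of finite trees, there are $h$-terms
$\tau_0,\tau_1$ with values $o_0,o_1$ such that
\[
\#\bigl(\Psi,(\tau_0[A],\tau_1[A])\bigr)\le q\cdot\#(\Psi^h,A).
\]
By copying the output and using~\eqref{eq:pad}, an $(h,q)$-hiding system is
$(h',q)$-hiding for all $h'\ge h$.

\begin{definition}
A system $\Sy$ has \emph{exponent} $\alpha\in[0,1]$ if
$e_\Sy(n)\le2^{O(n^\alpha\log n)}$ and, for some $\kappa>0$, it is
$(h,2^{-\kappa h^\alpha})$-hiding for all sufficiently large $h$.
\end{definition}

\begin{example}\label{ex:base}
Let $\Sy_0$ have the sorts $I$ and $O$, the two required symbols, and symbols
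$f_0,f_1$ with rules $f_y(\{i_z\})=o_{y\oplus z}$. It is $(2,2/3)$-hiding by
Lemma~\ref{lem:parity}. The value of a computation can be read from any maximal
path, and such a path contains at most one $f_y$. Guessing its position gives
formulae of size $O(n^2)$. So $\Sy_0$ has exponent $0$.

Let $\Sy_1$ extend $\Sy_0$ by symbols $f'_0,f'_1$ with
$f'_y(\{o_z\})=o_{y\oplus z}$. Iterating Lemma~\ref{lem:parity} shows that it is
$(2h,(2/3)^h)$-hiding for all $h\ge1$. Since every system has
$e_\Sy(n)\le2^{O(n)}$, the system $\Sy_1$ has exponent $1$.
\end{example}

\begin{lemma}\label{lem:compose}
If $\Sy$ and $\Sy'$ have exponents $\alpha>\alpha'$, then there is a system
$\Sy\triangleright\Sy'$ with exponent $\alpha/(1+\alpha-\alpha')$.
\end{lemma}

Let us see how this gives Theorem~\ref{thm:rational}. If $\Sy$ has exponent
$\alpha$, then $\Sy\triangleright\Sy_0$ has exponent $\alpha/(1+\alpha)$, provided
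$\alpha>0$, and $\Sy_1\triangleright\Sy$ has exponent $1/(2-\alpha)$, provided
$\alpha<1$. A fraction $a/b\in(0,\frac12]$ arises in the first way from
$\alpha=a/(b-a)$. A fraction $a/b\in(\frac12,1)$ arises in the second way from
$\alpha=(2a-b)/a$. The denominator decreases in both cases. So every rational
$\alpha\in(0,1]$ is the exponent of some system $\Sy$.

Consider the least solution of the following equations, one for each value $v$:
\[
x_v=\mathit{leaf}_v\vee\bigvee_{f(U)=v}\bigl(f\wedge\nabla\{x_{v'}\mid v'\in U\}\bigr),
\]
where $\mathit{leaf}_v$ is $v\wedge\Box\bot$ for $v\in I$, and $\bot$ otherwise. Let
$\varphi_\Sy\in\muML$ express its component $x_{o_1}$. A finite tree satisfies
$\varphi_\Sy$ iff it is a computation with value $o_1$ whose leaves all have sort
$I$.

Suppose $\psi$ is equivalent to $\varphi_\Sy$ over $\TT_n$, with $n$ large. Apply
the hiding property with $h=n$ to $\{\psi\}$ and the pair of leaves $(i_0,i_1)$.
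The resulting pair is distinguished by $\psi$, so $|\psi|\ge2^{\kappa n^\alpha}$.

Conversely, let $\chi_{j,v}$ be formulae witnessing $e_\Sy(n)$, and consider
\[
\chi_{n,o_1}\wedge\bigwedge_{d\le n}\Box^d\Bigl(\bigvee_{v\in I}\mathit{leaf}_v\vee
\bigvee_{f(U)=v}\bigl(f\wedge\nabla\{\chi_{n-d-1,v'}\mid v'\in U\}\bigr)\Bigr),
\]
where the last disjunction ranges over all rules and is omitted for $d=n$. By
induction from the leaves, the big conjunction holds in a tree from $\TT_n$ iff that
tree is a computation whose leaves all have sort $I$. So the formula is equivalent
to $\varphi_\Sy$ over $\TT_n$. Its size is $O(n(n+e_\Sy(n)))$. This gives both
bounds for $d_{\varphi_\Sy}$.

Finally, put $\varphi=\varphi_\Sy\vee\nu x.\Diamond x$. Then
$d_\varphi=d_{\varphi_\Sy}$. A tree of height exactly $n$ is $n$-bisimilar to a model
with an infinite path. A tree of smaller height is $n$-bisimilar only to models
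that are bisimilar to it. So an $n$-uniform consequence of $\varphi$ agrees with
$\varphi$ on $\TT_{n-1}$, and one is obtained as the disjunction of $\Diamond^n\top$
with a smallest formula equivalent to $\varphi$ over $\TT_{n-1}$. Hence
\[
d_\varphi(n-1)\le u_\varphi(n)\le d_\varphi(n-1)+n+2,
\]
and Theorem~\ref{thm:rational} follows. The rest of the section proves
Lemma~\ref{lem:compose}.

\subsection{Construction}

In $\Sy\triangleright\Sy'$, an output bit of $\Sy'$ can be fed back as an input of
$\Sy'$, but only through a guard. The bit has to be carried unchanged, as a tag,
through a computation of $\Sy$ that produces the same bit from fresh inputs. A
formula therefore has two ways to learn the bit at a guard. If the computation of
$\Sy$ is shallow, it evaluates that computation. If it is deep, it skips many levels
and reads the tag. The new exponent is the point at which the two costs balance.

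Assume that $\Sy$ and $\Sy'$ are disjoint, with inputs and outputs $I,O$ and
$I',O'$. A \emph{tagged value} is a pair $(v,y)$, where $v\notin I$ is a value of
$\Sy$ and $y\in\{0,1\}$. Let $V$ be the set of tagged values. The sorts of
$\Sy\triangleright\Sy'$ are:
\begin{itemize}
\item the sort $I$, which is the input;
\item the sorts of $\Sy'$, of which $O'$ is the output;
\item a \emph{tagged sort} $J\times\{0,1\}$ for each sort $J\ne I$ of $\Sy$;
\item a fresh sort $\{0_k,1_k\}$ for each $k\in V$.
\end{itemize}
For $k\in V$ put $\code(k)=\{1_k\}\cup\{0_{k'}\mid k'\in V,\ k'\ne k\}$. For a set
$U$ of values of $\Sy$, let $U_y$ result from replacing each $v\in U\setminus I$ by
$(v,y)$. The symbols are:
\begin{itemize}
\item the symbol copying $I$ to $I$, and all symbols of $\Sy'$ with their rules;
\item a symbol $\mathsf{init}$ copying $I$ to $I'$;
\item for each $k\in V$, a symbol $\mathsf{bit}_k$ copying $O'$ to $\{0_k,1_k\}$;
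\item each symbol $f$ of $\Sy$ not of sort $I$, with the new rules
\[
f\bigl(U_y\cup\code(v,y)\bigr)=(v,y)
\]
for all rules $f(U)=v$ of $\Sy$ and $y\in\{0,1\}$;
\item a symbol $\mathsf{guard}$ with the two rules $\mathsf{guard}(\{(o_y,y)\})=i'_y$.
\end{itemize}
Thus every inner point of a tagged sort has extra children that spell out its value
by outputs of $\Sy'$. They make tagged values as cheap to determine as these
outputs.

We now bound $E=e_{\Sy\triangleright\Sy'}$, with the convention $E(j)=E(0)$ for
$j<0$. We use the following relativization. Suppose a tree is modified by deleting
the subtrees with certain root colors, and by turning the points of certain colors
and the points at a given depth into leaves. Suppose the new leaves are recolored
according to conditions which, at each depth, are definable in size $z$. Then a
formula $\theta$ about the modified tree translates into a formula of size
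$O(|\theta|z)$ about the original one. Indeed, one guards each modality by tests on
colors and substitutes for the literals.

Fix $n\ge2$ and $1\le\ell\le n$, and let $\lesssim$ mean ``at most, up to a factor
polynomial in $n$''. We determine the value of a $j$-computation, for $j\le n$,
according to the sort of its root. Roots that are leaves or have sort $I$ need size
$O(n)$.

\emph{Step 1: children of a guard.} Suppose the value is known to be $(o_y,y)$ for
some $y$, and we want to find $y$. Let $G$ be the set of points reachable from the
root by a path of points of tagged sorts. All of them have tag $y$. There are three
cases, which can be told apart in size $O(n)$.
\begin{itemize}
\item If $G$ contains a leaf, read $y$ from its color, in size $O(n)$.
\item Otherwise, if $G$ contains a point at depth $\ell$, read $y$ from its value,
in size $O(\ell+E(j-\ell))$.
\item Otherwise, take $G$ together with its children of sort $I$, and turn these
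children into leaves colored by their values. This is an $\ell$-computation of
$\Sy$ with value $o_y$. By relativization, size $\lesssim e_\Sy(\ell)$ suffices.
\end{itemize}
Altogether $y$ is determined in size $\lesssim E(j-\ell)+e_\Sy(\ell)$.

\emph{Step 2: sort $I'$.} A path of symbols copying $I'$ leads from the root to a
leaf, an $\mathsf{init}$-point or a $\mathsf{guard}$-point, and every point reached
in this way has the value of the root. Take a disjunction over the length of the
path, and use Step~1 at guards. As $E$ is nondecreasing, the size is again
$\lesssim E(j-\ell)+e_\Sy(\ell)$.

\emph{Step 3: other sorts of $\Sy'$.} Turn the topmost points of sort $I'$, and the
remaining points at depth $\min(\ell,j)$, into leaves colored by their values. The
result is a $\min(\ell,j)$-computation of $\Sy'$. By relativization and Step~2, its
value is determined in size $\lesssim e_{\Sy'}(\ell)\,(E(j-\ell)+e_\Sy(\ell))$.

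\emph{Step 4: the remaining sorts.} The value of a $\mathsf{bit}_k$-point is read
from any child by Step~3. An inner point of a tagged sort has value $k$ iff it has a
child with value $1_k$. Both cost only a further constant factor.

We have shown that for all $j\le n$,
\[
E(j)\le n^{O(1)}\,e_{\Sy'}(\ell)\,\bigl(E(j-\ell)+e_\Sy(\ell)\bigr).
\]
Iterating this $\lceil n/\ell\rceil$ times gives
\[
\log E(n)=O\bigl((n/\ell)\,\ell^{\alpha'}\log n+\ell^\alpha\log n\bigr).
\]
For $\ell=\lceil n^{1/(1+\alpha-\alpha')}\rceil$ this is
$O(n^{\alpha/(1+\alpha-\alpha')}\log n)$, as required.

\subsection{Lower bounds}

It remains to prove the hiding property of $\Sy\triangleright\Sy'$. Let $h$ be
large. Then $\Sy$ is $(h,q)$-hiding and $\Sy'$ is $(h,q')$-hiding, where
$q=2^{-\kappa h^\alpha}$ and $q'=2^{-\kappa'h^{\alpha'}}$ for constants
$\kappa,\kappa'>0$. Put
\[
m=\lceil h^{\alpha-\alpha'}\rceil,\qquad L=h+1+m(2h+2).
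\]
Let $\Psi$ and $A$ be given, and let $w=\#(\Psi^L,A)$. A \emph{pair at depth $d$
with values $v_0,v_1$} is a pair $B=(\tau_0[A],\tau_1[A])$, where $\tau_y$ is an
$(L-d)$-term of $\Sy\triangleright\Sy'$ with value $v_y$. Its \emph{weight} is
$\#(\Psi^d,B)$.

By copying the input and using~\eqref{eq:pad}, there is at every depth $d\le L$ a
pair with values $i_0,i_1$ and weight at most $w$. Applying $\mathsf{init}$ to $A$,
and then the hiding property of $\Sy'$, gives a pair at depth $L-h-1$ with values
$o'_0,o'_1$ and weight at most $w$. We improve this pair in $m$ rounds.

\medskip\noindent\emph{Claim.} If $B$ is a pair at depth $d+2h+2$ with values
$o'_0,o'_1$ and weight $w'$, then there is a pair at depth $d$ with the same values
and weight at most $q'(qw+w')$.

\begin{proof}
Let $\Phi=\Psi^{d+h+1}$, and let $A'$ be a pair at depth $d+2h+1$ with values
$i_0,i_1$ and weight at most $w$. Thus
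\[
\#(\Phi^h,A')\le w\qquad\text{and}\qquad\#(\Phi^{h+1},B)=w'.
\]
For $0\le i<h$, $k\in V$ and $z\in\{0,1\}$, let $D_{i,k,z}$ be the tree that
consists of a root $\mathsf{bit}_k$, followed by a path of $h-i-1$ symbols copying
$O'$, followed by $B_z$. If it is attached as a child of a point at depth $i$, then
$B_z$ begins at depth $h+1$.

Let $\tau$ be an $h$-term of $\Sy$, and call its points not of sort $I$
\emph{working points}. We extend $\tau[A']$ in two ways, by giving each working
point, at depth $i$ say, one additional child for every $k\in V$.
\begin{itemize}
\item In $\tau^\circ$, this child is $D_{i,k,0}$.
\item In $\tau^{(y)}$, this child is $D_{i,k,1}$ if $k=(v,y)$, where $v$ is the
value of the working point in $\tau$, and $D_{i,k,0}$ otherwise.
\end{itemize}
The trees $\tau^{(y)}$ obey the tagged rules. The tree $\tau^\circ$ does not, but its
additional children depend only on the depth, so they can be built into a formula.

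To do so, let $\gamma$ be a propositional formula saying that the color is a symbol
of $\Sy$ not of sort $I$. For a formula $\theta$, put $\theta^{[h]}=\theta$. For
$i<h$, obtain $\theta^{[i]}$ by rewriting the outermost modal subformulae of
$\theta$:
\begin{itemize}
\item $\Diamond\chi$ becomes $(\Diamond\chi^{[i+1]})\vee\gamma$ if some $D_{i,k,0}$
satisfies $\chi$, and $\Diamond\chi^{[i+1]}$ otherwise;
\item $\Box\chi$ becomes $(\Box\chi^{[i+1]})\wedge\neg\gamma$ if some $D_{i,k,0}$
falsifies $\chi$, and $\Box\chi^{[i+1]}$ otherwise.
\end{itemize}
By downward induction on the depth, $\tau[A']\models\theta^{[0]}$ iff
$\tau^\circ\models\theta$, for every $h$-term $\tau$ of $\Sy$. Moreover,
$\theta^{[0]}$ and $\theta$ have the same $h$-occurrences. Apply the hiding property
of $\Sy$ to the multiset of all $\theta^{[0]}$ with $\theta\in\Phi$, and to the pair
$A'$. We obtain $h$-terms $\tau_0,\tau_1$ with values $o_0,o_1$ such that
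\[
\#\bigl(\Phi,(\tau_0^\circ,\tau_1^\circ)\bigr)\le qw .
\]

The trees $\tau_y^\circ$ and $\tau_y^{(y)}$ differ only in that some copies of $B_0$
at depth $h+1$ are replaced by $B_1$. At most $w'$ members of $\Phi$ contain an
$(h+1)$-occurrence that distinguishes $B$. By locality, all other members agree on
$\tau_y^\circ$ and $\tau_y^{(y)}$, for both $y$. So $(\tau_0^{(0)},\tau_1^{(1)})$ has
weight at most $qw+w'$. It is a pair at depth $d+h+1$ with values $(o_0,0)$ and
$(o_1,1)$.

Putting $\mathsf{guard}$ on top gives a pair at depth $d+h$ with values $i'_0,i'_1$,
and by~\eqref{eq:pad} the weight does not increase. Applying the hiding property of
$\Sy'$ to $\Psi^d$ and this pair proves the claim.
\end{proof}

After $m$ rounds we reach depth $0$, with weight at most
\[
\Bigl((q')^m+\frac{q\,q'}{1-q'}\Bigr)\,w .
\]
Here $(q')^m\le2^{-\kappa'h^\alpha}$ and $q'\le2^{-\kappa'}<1$. Since $\alpha>0$,
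the system $\Sy\triangleright\Sy'$ is therefore $(L,2^{-\Omega(h^\alpha)})$-hiding,
where $L=\Theta(h^{1+\alpha-\alpha'})$. Given a large $n$, take the largest $h$ with
$L\le n$. Then the system is $(n,q'')$-hiding with
$q''=2^{-\Omega(n^{\alpha/(1+\alpha-\alpha')})}$. This completes the proof of
Lemma~\ref{lem:compose}.

\section{Conclusion and Open Problems}

Whether unfolding a fixpoint formula to depth $n$ needs exponential size is decided
by reachability in a finite graph. When it does not, a power of $n$ can be saved in
the exponent, and every rational power strictly between $0$ and $1$ occurs. These
phenomena concern syntax trees. If subformulae may be shared, the construction
of~\cite{JK24} has size linear in $n$ for every fixed formula.

Our criterion does not determine the growth in the subexponential case. For the
property $R$ of Example~\ref{ex:intro}, it gives only $2^{O(\sqrt n)}$, although the
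true size is linear. Is the exponent
$\limsup_n\log\log(d_\varphi(n)+1)/\log n$ always rational, and can it be computed?

A second question concerns a fixed pair $\varphi,\varphi'$ that is to be separated
over trees of height at most $n$. Theorem~\ref{thm:gap} covers the case
$\varphi'=\neg\varphi$. For general pairs our construction may be wasteful, because
it recomputes the exact class of a tree at checkpoints, and a separator need not know
that class. We do not know whether the gap persists for such pairs.

\begin{thebibliography}{99}

\bibitem{AI} M.~Adler and N.~Immerman. An $n!$ lower bound on formula size.
\emph{ACM Transactions on Computational Logic}, 4(3), 2003.

\bibitem{BKS} C.~Berkholz, D.~Kuske, and C.~Schwarz. Boolean basis, formula size,
and number of modal operators. arXiv:2408.11651, 2024.

\bibitem{French} T.~French, W.~van der Hoek, P.~Iliev, and B.~Kooi. On the
succinctness of some modal logics. \emph{Artificial Intelligence}, 197, 2013.

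\bibitem{HV} L.~Hella and M.~Vilander. Formula size games for modal logic and
$\mu$-calculus. arXiv:1912.08715, 2019.

\bibitem{Henckell} K.~Henckell. Pointlike sets: the finest aperiodic cover of a
finite semigroup. \emph{Journal of Pure and Applied Algebra}, 55, 1988.

\bibitem{JW95} D.~Janin and I.~Walukiewicz. Automata for the modal $\mu$-calculus
and related results. In \emph{MFCS}, 1995.

\bibitem{JK24} J.~C. Jung and J.~Ko{\l}odziejski. Modal separability of fixpoint
formulae. arXiv:2406.01497, 2024.

\bibitem{JK25} J.~C. Jung and J.~Ko{\l}odziejski. The complexity of defining and
separating fixpoint formulae in modal logic. arXiv:2509.24583, 2025.

\bibitem{LQ} K.~Lehtinen and S.~Quickert. Deciding the first levels of the modal
$\mu$ alternation hierarchy by formula construction. In \emph{CSL}, 2015.

\bibitem{Otto} M.~Otto. Eliminating recursion in the $\mu$-calculus. In
\emph{STACS}, 1999.

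\bibitem{Pfau} S.~Pfau. Boolean basis and succinctness of modal logic and
computation tree logic via Hella-Vilander games. arXiv:2611.41525, 2026.

\bibitem{PZ} T.~Place and M.~Zeitoun. Separating regular languages with first-order
logic. \emph{Logical Methods in Computer Science}, 12(1), 2016.

\bibitem{Rossman} B.~Rossman. The average sensitivity of bounded-depth formulas. In
\emph{FOCS}, 2015.

\bibitem{Sub} B.~A. Subbotovskaya. Realizations of linear functions by formulas
using $\vee$, $\&$, $\neg$. \emph{Soviet Mathematics Doklady}, 2, 1961.

\end{thebibliography}

\appendix

\section{From Formulae to Evaluators}\label{app:eval}

We prove Lemma~\ref{lem:eval}. Take the automaton of Theorem~\ref{thm:aut}. Let
$T=2^Q$ and $F=\{t\mid q_I\in t\}$. Let $\delta(c,U)$ be the set of states $q$ for
which some $S\in\Delta(q,c)$ satisfies both of the following:
\begin{itemize}
\item for each $(a,q')\in S$ there is $(a,t)\in U$ with $q'\in t$;
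\item for each $(a,t)\in U$ there is $(a,q')\in S$ with $q'\in t$.
\end{itemize}

For $\E'$ put $\iota(c)=\delta(c,\emptyset)$. Then $\tp_j(\M)=\{q\mid\M\in L_q\}$ for
all $\M\in\TT_j$, and so $d_\varphi=s_{\E'}$.

For $\E$, let $\iota(c)$ be the set of $q$ such that $L_q$ contains a tree with root
color $c$. This is computable: it holds iff all states in some $S\in\Delta(q,c)$ have
nonempty languages. We claim that $q\in\tp_j(\M)$ iff $\M$ is $j$-bisimilar to a tree
in $L_q$. For $j=0$ this is the definition of $\iota$.

Suppose $\M$ is $(j+1)$-bisimilar to $\N\in L_q$. By the induction hypothesis, a set
$S$ witnessing $\N\in L_q$ also witnesses $q\in\tp_{j+1}(\M)$. Conversely, let $S$
witness $q\in\tp_{j+1}(\M)$. For each $a$-child $\M'$ and each $(a,q')\in S$ with
$q'\in\tp_j(\M')$, choose a tree in $L_{q'}$ that is $j$-bisimilar to $\M'$. Attach
these trees, by the respective actions, to a root with the root color of $\M$. The
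result lies in $L_q$ and is $(j+1)$-bisimilar to $\M$. This proves the claim.

Hence the $n$-uniform consequences of $\varphi$ are exactly the formulae of modal
depth at most $n$ that define $\tp_n^{-1}(F)$ over $\TT_n$. The bound on the modal
depth does not affect the least size. Over $\TT_n$, a modal subformula in the scope of
$n$ modalities can be replaced by $\top$ or $\bot$. So $u_\varphi=s_\E$.

\section{Equivalent Types}\label{app:sim}

We prove Lemma~\ref{lem:sim}. It is immediate from the definition that $\sim$ is an
equivalence. Say that a relation \emph{respects $F$} if each of its pairs has both or
neither component in $F$, and let $\mathrm{id}$ be the identity relation on $T_*$.
Changing one hole at a time shows two things. First, $s\sim t$ iff
$\Gamma^p(\mathrm{id}\cup\{(s,t)\})$ respects $F$, so $\sim$ is computable. Second,
$R=\Gamma^p({\sim})$ respects $F$.

We have $\Gamma^\ell({\sim})=R$ for every positive multiple $\ell$ of $p$, so it
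remains to show that $R\subseteq{\sim}$. Since $T_{r+p}=T_r$, we have
$R\subseteq T_*\times T_*$ and $\mathrm{id}=\Gamma^p(\mathrm{id})\subseteq R$. Thus,
for $(s,t)\in R$,
\[
\Gamma^p(\mathrm{id}\cup\{(s,t)\})\subseteq\Gamma^p(R)=\Gamma^{2p}({\sim})=R .
\]
The left-hand side therefore respects $F$, which means that $s\sim t$.

\end{document}
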